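\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Mid}{Mid}

\begin{document}

\title{Learning Model Bias from Fewer Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baxter's theorem on bias learning requires both the number of tasks $n$ and the
number of examples per task $m$ to grow like $1/\ep^2$, where $\ep$ is the
accuracy. Here it is shown that both can be reduced to order $1/\ep$ if the
learner keeps {\em two} hypothesis spaces instead of one and allows averages of
two hypotheses. No convexity, realisability or task diversity is assumed.
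Longer lists save more tasks. If $b$ bits specify a space in the learner's
family, $a$ bits specify a hypothesis within a space, and the learnt space may
use $r\geq 4a+8$ bits, then the excess error on novel tasks is
$O\left(\frac am+\frac b{nm}+\frac b{nr}\right)$. A matching lower bound is
proved for $b\geq 25r$, with a restriction on $n$ for the first term only. For a
neural network with $W_R$ shared weights and $W_O$ weights per task, the number
of tasks falls from $O\left(W_R\,\ep^{-2}\ln\frac1\ep\right)$ to
$O\left(W_R/(W_O\,\ep)\right)$, while the bound on the number of examples needed
for a novel task changes only by a constant factor.
\end{abstract}

\section{Introduction}

A learner that meets many related problems can use them to choose its own
hypothesis space. Baxter \cite{bax95} turned this observation into a theorem,
which says how many tasks, and how many examples of each, guarantee that the
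chosen space suits novel tasks from the same source. Tasks are usually the
scarcer resource, since a new task means a new writer, speaker or patient. The
theorem asks for a great many of them: roughly $1/\ep^2$ for every weight in a
shared representation.

Much of this cost comes from having to name a single winner. Suppose one
preprocessor suits slanted handwriting, another suits upright handwriting, and on
average they are almost equally good. It takes many writers to find out which is
better. But the learner could keep both and let each new writer's own data
decide, at a cost of one bit per writer. The more the two preprocessors differ
from writer to writer, the noisier the comparison between them, and the more
there is to gain by keeping both.

I show that this gain always pays for the noise. Baxter's own learning rule,
applied to pairs of spaces, needs a number of tasks of order $1/\ep$
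(theorem~\ref{pairs}). Keeping about $L$ spaces divides the number of tasks by a
further $\ln L$ (theorem~\ref{lists}). In both cases the number of examples per
task also falls to order $1/\ep$. The resulting exchange rate between the number
of tasks and the size of the learnt space is optimal (theorem~\ref{lower}).

Later work on selecting one space in an arbitrary environment retains the
$1/\ep^2$ dependence in the number of tasks \cite{bax00,mpr,ali}. Faster rates
are known if the model is correct and the tasks are diverse \cite{du,tjj}, or if
some space in a finite family solves every task perfectly \cite{alon}. The
closest results concern learners that return something other than a hypothesis
space. Riou, Alquier and Ch\'erief-Abdellatif \cite{riou} learn a prior for the
Gibbs algorithm at rate $1/n$, in expectation and with a factor greater than one
on the approximation error. Aliakbarpour {\em et al.}\ \cite{ali} convert a
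multitask learner into an {\em algorithm} for novel tasks. That can take even
fewer tasks than are used here, but it gives no space of small capacity, and
theorem~\ref{lower} shows that producing one has an unavoidable price.

Several of the tools are borrowed. Bhaskara {\em et al.}\ \cite{hints} proved
that an online learner charged for the better of two experts has constant regret,
and lemma~\ref{best} below is a form of their key inequality for $L$ draws.
Bousquet and Zhivotovskiy \cite{bz} obtain a related speed-up from abstention.
Averaging two hypotheses to get fast rates under squared loss is due to Audibert
\cite{aud} and, in the midpoint form, Mendelson \cite{men}. The remaining debts
are noted where they arise.

\section{Learning Bias with Lists of Hypothesis Spaces}
\label{theory}

The model is that of \cite{bax95}. Hypotheses are functions $h\colon X\to[0,1]$.
A {\em task} is a distribution $P$ on $X\times[0,1]$, and
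$$
E(h,P)=\int (h(x)-y)^2\,dP(x,y).
$$
As in \cite{bax00}, $\cP$ is the set of all tasks, and an {\em environment} is a
distribution $Q$ on $\cP$. The learner is given a family $\HH$ of hypothesis
spaces and $n$ independent training sets $D_1,\dots,D_n$. Each consists of $m$
independent examples of a task drawn from $Q$. I identify a training set with its
empirical distribution, so that $E(h,D)$ is the empirical error of $h$. The usual
measurability conditions are assumed throughout.

For any set of hypotheses $\cH$ write
$$
\cH^*(P)=\inf_{h\in\cH}E(h,P),\qquad E^*(\cH,Q)=\int\cH^*(P)\,dQ(P),
$$
and let $\HH^*=\{\cH^*\colon\cH\in\HH\}$. The learner returns a hypothesis space
$\hat\cH$ and is judged by its {\em excess error} on novel tasks,
$$
\Delta(\hat\cH)=E^*(\hat\cH,Q)-\inf_{\cH\in\HH}E^*(\cH,Q).
$$

\begin{defn}
For a set $\mathcal F$ of bounded functions on $Z$, the capacity
$\cC(\ep,\mathcal F)$ is the least $N$ such that, for every discrete distribution
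on $Z$, some $N$ members of $\mathcal F$ form an $\ep$-cover in the $L^1$
distance. In computing the capacity of a hypothesis space, $h$ is regarded as the
function $(x,y)\mapsto(h(x)-y)^2$. Put
$$
a(\ep)=\sup_{\cH\in\HH}\ln\cC(\ep,\cH),\qquad b(\ep)=\ln\cC(\ep,\HH^*).
$$
Let $b_\infty(\ep)$ be the logarithm of the size of the smallest subset of
$\HH^*$ that is an $\ep$-cover in the supremum norm on $\cP$.
\end{defn}

Baxter's learner picks the member of $\HH$ that minimises
$\frac1n\sum_i\cH^*(D_i)$. His theorem bounds the gap between its empirical and
true errors, and so gives $\Delta=O(\ep)$ with probability $1-\delta$, from
\begin{equation}
\label{old}
n=O\left(\frac{b(\ep)+\ln\frac1\delta}{\ep^2}\right),\qquad
m=O\left(\frac1{n\ep^2}\ln\frac{\cC(\ep,[\HH^n]_\sigma)}{\delta}\right).
\end{equation}
Here $[\HH^n]_\sigma$ consists of the $n$-tuples of hypotheses that lie in a
common space. The quantity $a(\ep)$ is the part of
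$\frac1n\ln\cC(\ep,[\HH^n]_\sigma)$ that cannot be shared among the
tasks.\footnote{Compare tuples by the average of their $n$ coordinate distances.
If a space contains $M$ hypotheses more than $\ep$ apart, a ball of radius
$\ep/4$ contains at most $2^nM^{n/2}$ of the $M^n$ tuples formed from them. Hence
$a(\ep)\leq\frac2n\ln\cC(\ep/4,[\HH^n]_\sigma)+\ln4$.}

No learner that returns one member of $\HH$ can improve the power of $\ep$ in $n$.
Let $\HH$ consist of $\{0\}$ and $\{1\}$, and let each task have a constant label,
equal to $1$ with probability $\frac12\pm\ep$. The wrong space has excess error
$2\ep$, and finding the right one amounts to finding the bias of a coin. This
takes $\Omega(1/\ep^2)$ tasks however large $m$ is, even though both spaces are
convex. Estimating $E^*$ to within $\ep/2$ takes as many. So a faster rate must
concern the excess error, and must let the learnt space lie outside $\HH$. A very
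small enlargement is enough.

\begin{defn}
For a set of hypotheses $U$, let
$\Mid(U)=\left\{\frac12(h+h')\colon h,h'\in U\right\}$.
\end{defn}

If $U$ is a union of $k$ members of $\HH$, then
\begin{equation}
\label{size}
\ln\cC(2\ep,\Mid(U))\leq 2a(\ep)+2\ln k .
\end{equation}
Indeed, the $L^1$ distance between the losses of $h$ and $h'$ is always at most
$2\int|h-h'|$, and it equals $\int|h-h'|$ when the label is a fair bit independent
of $x$. So under any discrete input distribution $U$ has an $\ep$-cover of size
$ke^{a(\ep)}$ for $\int|h-h'|$, and the midpoints of this cover give \eqref{size}.

\begin{thm}
\label{pairs}
Let $\ep>0$ and $0<\delta<1$. Suppose $\cH_1,\cH_2\in\HH$ minimise
$\frac1n\sum_{i}(\cH_1\cup\cH_2)^*(D_i)$ to within $\ep$, and let
$\hat\cH=\Mid(\cH_1\cup\cH_2)$. In every environment, with probability at least
$1-\delta$,
$$
\Delta(\hat\cH)\leq 15\ep+\frac{24\,b(\ep)+12\ln\frac1\delta}{n}
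+\frac{64\,(a(\ep)+\ln2)}{m}.
$$
Thus excess error $O(\ep)$ is achieved with
$$
n=O\left(\frac{b(\ep)+\ln\frac1\delta}{\ep}\right),\qquad
m=O\left(\frac{a(\ep)+1}{\ep}\right).
$$
\end{thm}

This removes a factor $1/\ep$ from each bound in \eqref{old}. By \eqref{size}, the
price is that the log-capacity of the learnt space roughly doubles. But
\eqref{size} also shows that a list of $e^{a(\ep)}$ spaces costs little more than
a list of two, so it is natural to ask what a long list can buy.

Fix an integer $L\geq2$ and put $\eta=\min\{\frac45\ln L,\frac m{64}\}$. Let
$\HH_0\subseteq\HH$ be a finite subfamily realising $b_\infty(\ep)$, and let
$\pi_1$ be uniform on $\HH_0$. The {\em list learner} passes once through the
training sets, making the update
\begin{equation}
\label{update}
\pi_{i+1}(\cH)=\frac12\,\pi_i(\cH)+\frac12\,
\frac{\pi_i(\cH)\,e^{-\eta\cH^*(D_i)}}
{\sum_{\mathcal G\in\HH_0}\pi_i(\mathcal G)\,e^{-\eta\mathcal G^*(D_i)}} .
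\end{equation}
This is the Soft-Bayes rule of \cite{soft}, applied to whole hypothesis spaces.
The learner then draws $2L$ spaces independently from
$\bar\pi=\frac1n\sum_{i=1}^n\pi_i$ and returns the set $\hat\cH$ of midpoints of
their union.

\begin{thm}
\label{lists}
Let $0\leq\ep\leq1$ and $0<\delta<1$. In every environment, with probability at
least $1-\delta$ over the training sets, the mean of $\Delta(\hat\cH)$ over the
list learner's draws is at most
\begin{equation}
\label{listbound}
5\ep+\frac{64\,a(\ep)}{m}+\frac{128\,b_\infty(\ep)}{nm}
+\frac{5\,b_\infty(\ep)}{2n\ln L}+\frac{258\ln\frac1\delta}{n}.
\end{equation}
If $\ep>0$ and the learner draws $2L\lceil\frac2\ep\ln\frac1\delta\rceil$ spaces
instead, then with probability at least $1-2\delta$ the excess error itself is at
most \eqref{listbound} plus $\ep$. Thus excess error $O(\ep)$ is achieved with
$$
n=O\left(\frac1\ep\left[\frac{b_\infty(\ep)}{\ln L}+\ln\frac1\delta\right]\right),
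\qquad
m=O\left(\frac1\ep\left[a(\ep)+\frac{b_\infty(\ep)}{n}\right]\right).
$$
\end{thm}

Both theorems are proved in the appendix. The saving in tasks comes from the
union, and the saving in examples comes from the midpoints. Only the second
depends on the squared loss.

\begin{cor}
\label{anyloss}
For any loss with values in $[0,1]$ and any $0<\ep\leq\frac12$, the stated numbers
of tasks in theorems~\ref{pairs} and~\ref{lists} suffice for the plain union,
without midpoints, to have excess error $O(\ep)$. The numbers of examples per task
become $O((1+a(\ep))/\ep^2)$ and $O((1+a(\ep)+b_\infty(\ep)/n)/\ep^2)$
respectively, and the list learner uses $\eta=\min\{\ln L,\ep m/4\}$.
\end{cor}

\section{Learning Several Internal Representations}

Consider networks $g\circ f$, where the representation $f$ has $W_R$ weights and
is shared, and the output network $g$ has $W_O$ weights and belongs to one task.
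Each $f$ defines the space of all $g\circ f$. Assume that the weights are bounded
and that the output lies in $[0,1]$ and is a Lipschitz function of the weights,
uniformly in the input. This holds for sigmoid networks with bounded inputs.
Rounding the weights to a grid gives
$$
a(\ep)\leq W_O\Lambda,\qquad b(\ep)\leq b_\infty(\ep)\leq W_R\Lambda,
\qquad \Lambda=\ln\frac c\ep,
$$
where $c\geq e$ depends on the Lipschitz constant and the bound on the weights.
Take $L=\lceil e^{W_O\Lambda}\rceil$ in theorem~\ref{lists}. For fixed $\delta$ and
$W_R\geq W_O$, the following sample sizes then suffice, up to constant factors.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
 & tasks & examples per task & log-capacity of $\hat\cH$\\
\hline
Baxter \cite{bax95} & $W_R\Lambda/\ep^2$ & $W_O\Lambda/\ep^2$ & $W_O\Lambda$\\
Theorem~\ref{pairs} & $W_R\Lambda/\ep$ & $W_O\Lambda/\ep$ & $W_O\Lambda$\\
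Theorem~\ref{lists} & $W_R/(W_O\,\ep)$ & $W_O\Lambda/\ep$ & $W_O\Lambda$\\
\hline
\end{tabular}
\end{center}

The total number of examples falls from $W_RW_O\Lambda^2/\ep^4$ to
$W_R\Lambda/\ep^2$. The last column follows from \eqref{size}. It shows that in all
three cases a novel task can be learnt, by minimising empirical error over
$\hat\cH$, from $O(W_O\Lambda/\ep^2)$ examples.

The second row has a simple architecture. Two representations are trained, and
each training task uses whichever fits it better. A novel task averages two output
networks, each attached to either representation. If the output networks are
linear, this only requires doubling the number of features. The third row uses a
very long list, and I make no claim that it can be computed efficiently.

\section{Lower Bound: Learning Masked Parity Functions}

The next theorem applies to every learner that returns a space of limited
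capacity, whether or not that space is built from members of $\HH$. In this
section $a$, $b$ and $r$ are integers that count bits.

\begin{thm}
\label{lower}
Let $a\geq0$, $r,n,m\geq1$ and $b\geq25r$. There is a family of at most $2^b$
spaces, each of at most $2^a$ Boolean functions, with the following property. For
every randomised learner whose output satisfies
$\cC(\frac1{100},\hat\cH)\leq2^r$, there is an environment in which some member of
the family has zero error and
$$
\Ex\,\Delta(\hat\cH)\geq\frac1{50}
\min\left\{1,\ \max\left\{\frac b{100\,nr},\ \frac b{4\,nm}\right\}\right\}.
$$
If $n\leq2^{a/2}\lfloor b/(25r)\rfloor$, the term $a/(8m)$ may be included in the
maximum.
\end{thm}

\begin{proof}
Put $s=25r$ and $K=\lfloor b/s\rfloor$, so that $b/2\leq Ks\leq b$. The input space
consists of a point $x_0$ and $K$ {\em blocks}
$\{(k,1),\dots,(k,s)\}$, $k=1,\dots,K$. Fix vectors
$z_1,\dots,z_s\in\mathbb F_2^a$, to be chosen below. For a {\em mask}
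$\sigma\in\mathbb F_2^{K\times s}$ and $w\in\mathbb F_2^a$, let
$$
h_{\sigma,w}(x_0)=0,\qquad h_{\sigma,w}(k,j)=\sigma_{kj}+w\cdot z_j\pmod 2 .
$$
The family consists of the spaces
$\cH_\sigma=\{h_{\sigma,w}\colon w\in\mathbb F_2^a\}$.

An environment is specified by $\sigma$ and two numbers $p,q\in[0,1]$. To generate
a task, choose $k$ and $w$ uniformly, and call the task {\em active} with
probability $q$. An input of an active task is uniform on block $k$ with
probability $p$ and is $x_0$ otherwise. Every input of an inactive task is $x_0$.
Labels are given by $h_{\sigma,w}$, so $\cH_\sigma$ has zero error. It suffices to
bound the learner's mean error when $\sigma$ is uniformly random.

Suppose that for each $k$ the training inputs determine a set
$J_k\subseteq\{1,\dots,s\}$, with $\Ex|J_k|\geq s/2$, such that the bits
$(\sigma_{kj})_{j\in J_k}$ are independent and fair given the training sets. I
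claim that then
\begin{equation}
\label{pq}
\Ex\,\Delta(\hat\cH)\geq pq/50 .
\end{equation}
Condition on the training sets and on $\hat\cH$, and consider a novel active task
with parameters $k,w$. Its labels $y_j$ at the points $(k,j)$, $j\in J_k$, are
independent fair bits. The error of $h$ on this task is at least $\frac ps R(h)$,
where $R(h)=\sum_{j\in J_k}(h(k,j)-y_j)^2$.

Apply the capacity bound to the uniform distribution on block $k$ with independent
fair labels. It gives a set $G$ of at most $2^r$ hypotheses such that every
$h\in\hat\cH$ has $\sum_j|h(k,j)-g(k,j)|\leq s/100$ for some $g\in G$. Hence
$\inf_{\hat\cH}R\geq\min_GR-s/50$. For each $g$ and $j$, at least one of the two
labels gives a loss of $\frac14$ or more, so
$\Ex\,2^{-4R(g)}\leq(3/4)^{|J_k|}$. Summing over $G$ and using Jensen's inequality,
$$
\Ex\min_GR\geq\frac{|J_k|\log_2\frac43-r}{4}\geq\frac{|J_k|}{10}-\frac s{100}.
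$$
Since $\frac1{20}-\frac1{100}-\frac1{50}=\frac1{50}$, averaging proves \eqref{pq}.

For the first two terms let $J_k$ index the points of block $k$ that occur in no
training set. A given point occurs with probability at most $nq/K$, and also at
most $nmp/(Ks)$. So \eqref{pq} applies with $p=1$, $q=\min\{1,K/(2n)\}$, and also
with $q=1$, $p=\min\{1,Ks/(2nm)\}$. This gives both terms, whatever the $z_j$ are.

For the third term take $q=1$ and $p=\min\{1,a/(8m)\}$. Call a training set
{\em revealing} if the vectors $z_j$ belonging to its distinct block points are
linearly dependent. If the $z_j$ are uniformly random, any $t$ of them are
dependent with probability at most $(2^t-1)2^{-a}$. The number of block inputs in a
training set is binomial with parameters $m$ and $p$, so the set is revealing with
probability at most
$$
\left((1+p)^m-1\right)2^{-a}\leq(2^{a/4}-1)\,2^{-a}\leq\tfrac14\,2^{-a/2}.
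$$
Fix vectors $z_j$ for which this bound holds. Let $J_k=\{1,\dots,s\}$ if no training
set from block $k$ is revealing, and $J_k=\emptyset$ otherwise. Since
$n\leq2^{a/2}K$, we have $\Ex|J_k|\geq3s/4$. In a training set that is not
revealing, the fresh uniform $w$ makes the labels of the distinct block points
uniform whatever $\sigma$ is. So when $J_k$ is nonempty, row $k$ of $\sigma$ is still
uniform given the training sets, and \eqref{pq} applies.
\end{proof}

\begin{cor}
\label{minimax}
Let $r\geq4a+8$, $b\geq25r$ and $n\leq2^{a/2}\lfloor b/(25r)\rfloor$. For the worst
family of at most $2^b$ spaces of size at most $2^a$, the minimax expected excess
error of learners that return at most $2^r$ hypotheses is
$$
\Theta\left(\min\left\{1,\ \frac am+\frac b{nm}+\frac b{nr}\right\}\right).
$$
The upper bound holds for all $n$ and $b$.
\end{cor}

\begin{proof}
The lower bound is theorem~\ref{lower}. For the upper bound, if $a+b\leq r$ the
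learner can return the union of the whole family. Otherwise $b\geq3r/4$. Apply
theorem~\ref{lists} with $\ep=0$ and $L=2^{\lfloor r/2\rfloor-a-1}\geq2^{r/4}$, so
that $|\hat\cH|\leq(2L\cdot2^a)^2\leq2^r$. Integrating \eqref{listbound} over
$\delta$ turns its last term into $O(1/n)=O(b/(nr))$.
\end{proof}

The first two terms have the $a+b/n$ form that Baxter found for the number of
examples per task. The third is the cost of expressing what has been learnt as a
hypothesis space of $r$ bits. It is absorbed by the second once $r\geq m$.

Finally, the uniform cover in theorem~\ref{lists} cannot be replaced by the weaker
capacity used in theorem~\ref{pairs}. Let $X=[0,1]$, and let each space contain only
the indicator function of a set $A$ with $|A|\leq K$. Under any distribution on
tasks, the points of average input mass below $\ep/K$ can be dropped from $A$ at a
cost of $\ep$, so $b(\ep)\leq K\ln(e/\ep)$. Now let $A$ consist of $K$ uniformly
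random points. With probability $q=\min\{1,K/(2n)\}$ a task is concentrated on a
random point of $A$ with label $1$, and otherwise on the point $0$ with label $0$.
On average at least half of $A$ is never seen, and any finite list almost surely
misses all the unseen points. The expected excess error is therefore at least $q/2$.
So in terms of $b(\ep)$, no finite list improves on the number of tasks in
theorem~\ref{pairs} by more than a logarithmic factor.

\section{Conclusion}

A bias learner that may enlarge its hypothesis space slightly needs a factor $1/\ep$
fewer tasks, and a factor $1/\ep$ fewer examples of each, than Baxter's theorem
requires. For families with a finite uniform cover the number of tasks is also
inversely proportional to the number of bits allowed in the learnt space, and this
is optimal. Two questions remain open. I have proved that the term $a/m$ is
necessary only when $n\leq2^{a/2}\lfloor b/(25r)\rfloor$. I also do not know whether
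a learner that is not confined to lists can obtain the gain of theorem~\ref{lists}
with $b(\ep)$ in place of $b_\infty(\ep)$.

\appendix
\section{Proofs of the Upper Bounds}

Write $\mu u$ for $\int u\,d\mu$. The first lemma is a version of the offset
symmetrisation argument of Liang, Rakhlin and Sridharan \cite{lrs}. It is used both
across tasks and within a task.

\begin{lem}
\label{offset}
Let $\mathcal F$ be a set of functions $Z\to[-1,1]$ with $\cC(\ep,\mathcal F)\leq N$.
Let $\mu_k$ be the empirical distribution of $k$ independent draws from $\mu$, and
let $0<\theta\leq\frac12$. If $S$ is either of
$$
\sup_{u\in\mathcal F}\left[(\mu-\mu_k)u-\theta\,\mu u^2\right],\qquad
\sup_{u\in\mathcal F}\left[(\mu-\mu_k)u-\theta\,\mu_ku^2\right],
$$
then $\Ex\,e^{\theta kS/4}\leq Ne^{\theta k\ep}$. In particular,
$S\leq4\ep+\frac4{\theta k}\ln\frac N\delta$ with probability at least $1-\delta$.
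\end{lem}

\begin{proof}
Put $\beta=\theta/2$ and $\lambda=\theta/4$. Let $w=u-\beta u^2$ in the first case
and $w=u+\beta u^2$ in the second. In both cases the bracket equals
$(\mu-\mu_k)w-\beta(\mu+\mu_k)u^2$. Let $z_i$ be the sample, $z_i'$ an independent
copy, and $\sigma_i$ independent random signs. Jensen's inequality and the symmetry
between $z_i$ and $z_i'$ give
$$
\Ex\,e^{\lambda kS}\leq\Ex\exp\left(\lambda\sup_u\sum_{i=1}^k
\left[\sigma_i\left(w(z_i')-w(z_i)\right)
-\beta\left(u(z_i')^2+u(z_i)^2\right)\right]\right).
$$
Condition on the $2k$ points. The sum is Lipschitz in each of the $2k$ values of $u$,
with constant $1+4\beta\leq2$. So restricting $u$ to an $\ep$-cover for the uniform
distribution on these points lowers the supremum by at most $4k\ep$. For fixed $u$
we have $w^2\leq2u^2$, and hence
$$
\Ex_{\sigma}\,e^{\lambda\sigma_i(w(z_i')-w(z_i))}
\leq e^{\lambda^2(w(z_i')-w(z_i))^2/2}
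\leq e^{2\lambda^2(u(z_i')^2+u(z_i)^2)} .
$$
Since $2\lambda^2=\lambda\beta$, each member of the cover contributes at most $1$.
Summing over the cover gives $Ne^{4\lambda k\ep}$. The last statement follows from
Markov's inequality.
\end{proof}

For $\eta>0$, a distribution $\pi$ on finitely many spaces, and a real function
$\phi$ of a space, define the {\em soft minimum}
$$
M_\pi(\phi)=-\frac1\eta\ln\sum_\cH\pi(\cH)\,e^{-\eta\phi(\cH)} .
$$
It is increasing in $\phi$, commutes with adding a constant to $\phi$, and is convex
in $\pi$. Write $M_\pi(D)$ for the soft minimum of $\cH\mapsto\cH^*(D)$.

\begin{lem}
\label{best}
Suppose $\phi$ takes values in an interval of length $\ell$, and $e^{\eta\ell}\leq L$.
If $\cH_1,\dots,\cH_L$ are drawn independently from $\pi$, then
$\Ex\min_j\phi(\cH_j)\leq M_\pi(\phi)$.
\end{lem}

\begin{proof}
Let $\rho$ be the distribution proportional to $\pi e^{-\eta\phi}$. Fix $t$ and put
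$p=\pi\{\phi>t\}$. The weights $e^{-\eta\phi}$ are within a factor $L$ of each other,
so
$$
\rho\{\phi>t\}\geq\frac p{p+L(1-p)}\geq p^L=\Pr\left\{\min_j\phi(\cH_j)>t\right\}.
$$
The second inequality holds because $p^L+Lp^{L-1}(1-p)$ is a sum of two binomial
probabilities and so is at most $1$. Integrating over $t$,
$$
\Ex\min_j\phi(\cH_j)\leq\rho\phi
=M_\pi(\phi)-\frac1\eta\,\mathrm{KL}(\rho\,\|\,\pi)\leq M_\pi(\phi). \qedhere
$$
\end{proof}

Now fix a task $P$, and let $\|\cdot\|$ be the $L^2$ norm under its input
distribution. For $g\colon X\to[0,1]$ define
$$
\phi_g(\cH)=\inf_{h\in\cH}\left[E(h,P)-\tfrac14\|h-g\|^2\right]
\in\left[-\tfrac14,1\right].
$$
The parallelogram law says that
$$
E\left(\tfrac{g+h}2,P\right)=E(h,P)-\tfrac14\|h-g\|^2
+\tfrac12\left(E(g,P)-E(h,P)\right).
$$
Consequently, for any sets of hypotheses $U,V$ and any $g\in U$,
\begin{equation}
\label{para}
\Mid(U\cup V)^*(P)\leq\phi_g(V)+\tfrac12\left(E(g,P)-V^*(P)\right).
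\end{equation}
The next lemma shows that the negative term in $\phi_g$ absorbs the optimism of the
training error.

\begin{lem}
\label{within}
Let $\pi$ be supported on finitely many spaces with $\ln\cC(\ep,\cH)\leq\alpha$, and
let $0<\eta\leq m/64$. If $D$ consists of $m$ independent examples of $P$, then for
every fixed $g$,
$$
M_\pi(\phi_g)\leq\Ex\,M_\pi(D)+\tau,\qquad\text{where }\tau=4\ep+\frac{64\alpha}m .
$$
\end{lem}

\begin{proof}
Let $u_h(x,y)=(h(x)-y)^2-(g(x)-y)^2$ and
$$
S_\cH=\sup_{h\in\cH}\left[(P-D)u_h-\tfrac14\|h-g\|^2\right].
$$
Since $|u_h|\leq2|h-g|$, we have $\frac14\|h-g\|^2\geq\frac1{16}Pu_h^2$.
Lemma~\ref{offset} with $\theta=\frac1{16}$ gives
$\Ex\,e^{mS_\cH/64}\leq e^{m\tau/64}$, and so $\Ex\,e^{\eta S_\cH}\leq e^{\eta\tau}$
by Jensen's inequality. By the definition of $S_\cH$,
$$
\cH^*(D)\geq\phi_g(\cH)-S_\cH-\xi,\qquad \xi=E(g,P)-E(g,D).
$$
The variable $\xi$ has mean zero and does not depend on $\cH$. Using Jensen's
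inequality again,
$$
\Ex\,M_\pi(D)\geq-\frac1\eta\ln\sum_\cH\pi(\cH)\,e^{-\eta\phi_g(\cH)}\,
\Ex\,e^{\eta S_\cH}\geq M_\pi(\phi_g)-\tau. \qedhere
$$
\end{proof}

From here on, $\mu$ is the distribution of one training set and $\mu_n$ is the
empirical distribution of $D_1,\dots,D_n$. The mean of an infimum is at most the
infimum of the means, so every space satisfies
\begin{equation}
\label{jensen}
\mu\cH^*\leq E^*(\cH,Q).
\end{equation}

\begin{proof}[Proof of theorem~\ref{pairs}]
Fix $\cH_0\in\HH$ with $\Delta(\cH_0)\leq\ep$. Let $U=\cH_1\cup\cH_2$ and
$$
u=U^*-\cH_0^*=\min\{\cH_1^*,\cH_2^*\}-\cH_0^* .
$$
For $j=1,2$, the pair $(\cH_j,\cH_0)$ was available to the learner. Therefore
$$
\mu_nu\leq\ep-\mu_n(\cH_0^*-\cH_j^*)_+ .
$$
The negative part $u_-$ of $u$ is the larger of the two functions
$(\cH_0^*-\cH_j^*)_+$, and so is at most their sum. Averaging over $j$ gives
$\mu_nu+\frac12\mu_nu_-\leq\ep$. Since $u^2\leq|u|=u+2u_-$,
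\begin{equation}
\label{selfbound}
\mu_nu+\tfrac13\mu_nu^2\leq\tfrac43\left(\mu_nu+\tfrac12\mu_nu_-\right)
\leq\tfrac43\ep .
\end{equation}
As the pair ranges over $\HH\times\HH$, the functions $u$ form a class whose capacity
at scale $2\ep$ is at most $e^{2b(\ep)}$. Apply the second case of
lemma~\ref{offset} with $\theta=\frac13$. Together with \eqref{jensen} and
\eqref{selfbound}, it shows that with probability at least $1-\delta$,
\begin{equation}
\label{outer}
\mu U^*\leq E^*(\cH_0,Q)+\tfrac43\ep+8\ep+\frac{24\,b(\ep)+12\ln\frac1\delta}{n}.
\end{equation}

Now hold $U$ fixed, and let $D$ be a fresh sample from a task $P$.
Lemma~\ref{within}, with $\pi$ concentrated on $U$ and $\alpha=a(\ep)+\ln2$, gives
$\phi_g(U)\leq\Ex\,U^*(D)+\tau$ for every $g$. In \eqref{para} take $V=U$ and let
$E(g,P)$ tend to $U^*(P)$. This gives $\hat\cH^*(P)\leq\Ex\,U^*(D)+\tau$. Integrating
over $P$ yields $E^*(\hat\cH,Q)\leq\mu U^*+\tau$. The theorem now follows from
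\eqref{outer}, because $1+\frac43+8+4\leq15$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{lists}]
Let $\Psi(\pi)=\int M_\pi(D)\,d\mu(D)$. I first bound the error of the list by
$\Psi(\bar\pi)$, and then bound $\Psi(\bar\pi)$.

Fix the training sets and a task $P$. Let $U$ be the union of the first $L$ spaces
drawn and $V$ the union of the last $L$. Given $\gamma>0$, choose $g\in U$ with
$E(g,P)\leq U^*(P)+\gamma$, independently of $V$. Condition on $U$. The value
$\phi_g(V)$ is the minimum of $\phi_g$ over $L$ independent draws from $\bar\pi$, and
$e^{5\eta/4}\leq L$. So lemmas~\ref{best} and~\ref{within} give
$$
\Ex_V\,\phi_g(V)\leq M_{\bar\pi}(\phi_g)\leq
\Ex_D\,M_{\bar\pi}(D)+4\ep+\frac{64\,a(\ep)}m,
$$
where $D$ is a fresh sample from $P$. The sets $U$ and $V$ have the same
distribution, so the last term of \eqref{para} has mean at most $\gamma/2$. Letting
$\gamma\to0$ and integrating over $P$,
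\begin{equation}
\label{inner}
\Ex_{U,V}\,E^*(\hat\cH,Q)\leq\Psi(\bar\pi)+4\ep+\frac{64\,a(\ep)}m .
\end{equation}

The bound on $\Psi(\bar\pi)$ follows the online-to-batch method of van der Hoeven,
Zhivotovskiy and Cesa-Bianchi \cite{hzc}. Let $\cH_0$ be the best member of $\HH_0$,
so that $\Delta(\cH_0)\leq\ep$, and put
$$
v_i=M_{\pi_i}(D_i)-\cH_0^*(D_i)\in[-1,1].
$$
The update \eqref{update} multiplies the weight of $\cH_0$ by
$\frac12(1+e^{\eta v_i})$. That weight starts at $e^{-b_\infty(\ep)}$ and never
exceeds $1$, so $\sum_i\ln\frac12(1+e^{\eta v_i})\leq b_\infty(\ep)$. Integrating the
inequality $\tanh t\geq t/(1+t)$, valid for $t\geq0$, shows that
$$
\ln\frac{1+e^x}2=\frac x2+\ln\cosh\frac x2\geq\frac x2+\frac{x^2}{8+4|x|}.
$$
With $\kappa=\eta/(4+2\eta)<\frac12$, it follows that
\begin{equation}
\label{regret}
\sum_{i=1}^n\left(v_i+\kappa v_i^2\right)\leq\frac{2b_\infty(\ep)}\eta .
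\end{equation}
The mean of $v_i$ given $D_1,\dots,D_{i-1}$ is $\bar v_i=\Psi(\pi_i)-\mu\cH_0^*$. For
$|x|\leq\frac12$ we have $e^{-x-x^2}\leq1-x$, so the conditional mean of
$e^{-\kappa v_i-\kappa^2v_i^2}$ is at most $e^{-\kappa\bar v_i}$. Hence
$$
\Ex\exp\left(\kappa\sum_{i=1}^n\left(\bar v_i-v_i-\kappa v_i^2\right)\right)\leq1 .
$$
Combine Markov's inequality with \eqref{regret}, \eqref{jensen} and the convexity of
$\Psi$. With probability at least $1-\delta$,
$$
\Psi(\bar\pi)\leq E^*(\cH_0,Q)+\frac{2b_\infty(\ep)}{n\eta}
+\frac{\ln\frac1\delta}{n\kappa}.
$$
Here $\frac1\eta\leq\frac5{4\ln L}+\frac{64}m$. Also $\eta\geq\frac1{64}$, so
$\frac1\kappa=2+\frac4\eta\leq258$. Together with \eqref{inner} this proves
\eqref{listbound}.

For the second statement, divide the draws into
$\lceil\frac2\ep\ln\frac1\delta\rceil$ batches of size $2L$. The error $E^*$ of the
space built from one batch lies in $[0,1]$. By Markov's inequality it exceeds its mean
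by more than $\ep$ with probability at most $1/(1+\ep)\leq1-\ep/2$. Given the training
sets, this happens for every batch with probability at most $\delta$. The space
returned contains the space built from each batch, which completes the proof.
\end{proof}

\begin{proof}[Proof of corollary~\ref{anyloss}]
In the proof of lemma~\ref{within}, replace $\phi_g(\cH)$ by $\cH^*(P)$, replace $\xi$
by $0$, and take $S_\cH=\sup_{h\in\cH}[E(h,P)-E(h,D)]$. Apply the first case of
lemma~\ref{offset} to the losses, with $\theta=\ep$. Then $S_\cH\leq S+\ep$, so the
conclusion of lemma~\ref{within} holds for $\eta\leq\ep m/4$ with
$\tau=5\ep+4\alpha/(\ep m)$.

For a pair this gives $E^*(U,Q)\leq\mu U^*+\tau$ directly. For a list, combining it
with lemma~\ref{best} for $\ell=1$ gives $\Ex\,E^*(U,Q)\leq\Psi(\bar\pi)+\tau$. The
bounds on $\mu U^*$ and $\Psi(\bar\pi)$, and the argument with batches, used only that
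the loss lies in $[0,1]$. Finally, $\frac1\eta\leq\frac1{\ln L}+\frac4{\ep m}$, and
$\eta\geq\ln2$ once $m\geq4/\ep$. Substituting gives the stated sample sizes.
\end{proof}

\end{document}
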